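# Shared marginals and attainable stationary distributions of the pseudo-Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract** A Gibbs sampler run with incompatible conditionals has a stationary distribution that depends on the scan order. Kuo and Wang (2019) proved that circularly related orders share certain marginal distributions. We sharpen this to an exact classification, for strictly positive conditionals on finite supports whose predictors are restricted by a connected undirected graph. The complete graph is their setting. For every set of variables we find all pairs of orders that share its marginal in every model, and we show that in almost every model no other pair does. If the graph is complete, or if every variable has at least three categories, the shared marginals generate all linear identities that hold among the stationary distributions in every model. Finally, we determine which families of distributions arise when each variable may be a grouped version of a variable with more categories. For the complete graph, they are exactly the strictly positive families that obey the equalities of Kuo and Wang.

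**Keywords** Acyclic orientation · Dependency network · Incompatibility · Marginal consistency · Multiple imputation · Scan order

## 1 Introduction

A multivariate distribution is often easier to describe one variable at a time. Dependency networks (Heckerman et al. 2000) and imputation by fully conditional specification (van Buuren et al. 2006) fit a separate regression for each variable, and masked language models give a recent example (Sana et al. 2026). Separately fitted conditionals seldom come from a common joint distribution. One can still sample from them in turn, and the resulting Markov chain is the pseudo-Gibbs sampler. Its stationary distribution $\pi^u$ depends on the scan order $u=(i_1,\dots,i_d)$. Numerical studies have found this dependence slight in some cases (Hughes et al. 2014) and pronounced in others (Chen et al. 2011).

The basic structural result is Theorem 5 of Kuo and Wang (2019), for strictly positive conditionals on finite supports. Let $\sigma^k(u)=(i_{k+1},\dots,i_d,i_1,\dots,i_k)$ be an order circularly related to $u$. Then the marginals satisfy

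$$\pi^u_a=\pi^{\sigma^k(u)}_a\quad\text{for }a=\{i_1,\dots,i_k\}\text{ and for }a=\{i_{k+1},\dots,i_d\}.\tag{1}$$

Their Theorem 6 balances these equalities and the shared conditionals against the number of parameters. Later work concerns the computation of $\pi^u$ (Kuo and Wang 2023), the random scan as a compromise between the conditionals (Muré 2019), and divergence bounds for the random scan (Takabatake and Akaho 2026). These results do not say whether marginals other than (1) are shared, what is gained when the regressions omit predictors, or how freely the distributions of unrelated orders can vary.

We address these questions for strictly positive conditionals on finite supports, where each variable is predicted from its neighbors in a connected graph. First, we give a necessary and sufficient condition for two orders to share a given marginal in every model, and we count the distinct marginals of almost every model (Theorem 1). On the complete graph this is (1) together with its converse. On a tree, all $d!$ orders have the same univariate marginals. Second, if the graph is complete or all variables have at least three categories, no further linear identity holds in every model, even one that involves many orders at once (Theorem 2). Third, we characterize the families $(\pi^u)$ that can be obtained by grouping the categories of a model (Theorem 3). On the complete graph, (1) and positivity are the only restrictions of any kind (Corollary 2).

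The combinatorial background is known. Pretzel (1986) studied the equivalence of acyclic orientations under source-to-sink moves; see also Develin et al. (2016). Macauley and Mortveit (2009) showed that equivalent update orders give a deterministic system isomorphic periodic orbits, and that a tree has only one class. Theirs is the closest analogue of the sufficiency half of Theorem 1. Rajewsky and Schreckenberg (1997) related the stationary states of different update schemes on a chain. Other borrowed tools are credited where they are used.

## 2 The three-dimensional pseudo-Gibbs sampler

Three variables are the fewest for which some orders are not circularly related. Write a probability mass function (pdf) $g$ as a row vector, $g_a$ for its $x_a$-marginal, and $-j$ for all indices other than $j$. The update of $x_j$ from the conditional $f_j$ is the matrix $T_j$ given by

$$(gT_j)(x)=g_{-j}(x_{-j})\,f_j(x_j\mid x_{-j}).$$

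For $u=(i_1,i_2,i_3)$, the pseudo-Gibbs distribution $\pi^u$ is the stationary pdf of $T_{i_1}T_{i_2}T_{i_3}$. The six orders form two circular classes, represented by $(1,2,3)$ and $(1,3,2)$. The relation between the two classes can take very different forms.

**Proposition 1** *Consider strictly positive conditionals for $x_1,x_2,x_3\in\{-1,1\}$.*

1. *The total variation distance between $\pi_1^{(1,2,3)}$ and $\pi_1^{(1,3,2)}$ can be arbitrarily close to $1$.*
2. *If $f_1$ does not involve $x_3$ and $f_3$ does not involve $x_1$, all six orders have the same univariate marginals.*
3. *There is a model with only three distinct pseudo-Gibbs distributions in which every pair of conditionals is incompatible.*

*Proof* 1. For $0<\theta<1$ take

$$f_1=\tfrac12(1+\theta x_1x_2x_3),\qquad f_2=\tfrac12(1+\theta x_2x_3),\qquad f_3=\tfrac12(1-\theta x_2x_3).$$

Under $(1,2,3)$, the variable $x_1$ is drawn just after $x_3$, when $x_2x_3$ has mean $-\theta$. Hence $x_1$ has mean $-\theta^2$. Under $(1,3,2)$ it is drawn just after $x_2$ and has mean $\theta^2$. The distance is $\theta^2$.

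2. Here $T_1T_3=T_3T_1$, so $\pi^{(1,3,2)}=\pi^{(3,1,2)}$. These orders lie in different circular classes, and (1) applies within each class.

3. Take $f_j=\frac12(1+\theta_jx_1x_2x_3)$ with distinct $\theta_j\in(-1,1)$. The pdfs $g^j=\frac18(1+\theta_jx_1x_2x_3)$ have uniform bivariate marginals, so $g^iT_j=g^j$ and $\pi^u=g^{i_3}$. Suppose that some pdf $g$ has both $f_i$ and $f_j$ as conditionals, and put $\lambda_j=(1+\theta_j)/(1-\theta_j)$. There is a point with $x_1x_2x_3=1$ and $g(x)>0$. Changing the sign of $x_i$ and then of $x_j$ multiplies $g(x)$ by $\lambda_j/\lambda_i$. The opposite order multiplies it by $\lambda_i/\lambda_j$. Thus $\theta_i=\theta_j$, and $i=j$. □

The concluding section of Kuo and Wang (2019) associates $d!$ distinct distributions with incompatibility of every pair of conditionals. Part 3 shows that this assumption is not enough. Theorem 1 will show that the count $d!$ is correct for almost every model.

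## 3 The $d$-dimensional pseudo-Gibbs distributions

Let $d\ge2$, let $x_i$ take values in $\Omega_i=\{0,\dots,n_i-1\}$ with $n_i\ge2$, and put $\Omega=\prod_i\Omega_i$. Fix a connected simple graph $H$ on $V=\{1,\dots,d\}$, and write $\partial j$ for the neighbors of $j$. Throughout, $a$ is a nonempty subset of $V$.

An *$H$-model* is a collection $f$ of conditional pdfs $f_j(x_j\mid x_{\partial j})$, $j\in V$. It is *positive* if all its entries are positive. The $H$-models form a product of simplices, and "almost every" refers to Lebesgue measure on this product. One sweep in the order $u=(i_1,\dots,i_d)$ has transition matrix $P_u=T_{i_1}\cdots T_{i_d}$.

Call a model *regular* if every $P_u$ has a unique stationary pdf $\pi^u$. Positive models are regular, because all entries of $P_u$ are then positive. Models with zeros will serve as tools, through the following standard fact. Let $\nu$ be the uniform pdf, $\mathbf 1$ the column of ones, and $A_u=I-P_u+\mathbf 1\nu$.

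**Lemma 1** *For a regular model, $A_u$ is invertible and $\pi^u=\nu A_u^{-1}$. Hence $\pi^u$ is a rational function of $f$, continuous at regular models. A linear identity among the $\pi^u$ that holds for all positive $H$-models holds for all regular ones.*

*Proof* Suppose $zA_u=0$. Multiplying by $\mathbf 1$ gives $z\mathbf 1=0$, so $zP_u=z$. The positive and negative parts of a left fixed vector of a stochastic matrix are also fixed. Thus $z$ is a multiple of $\pi^u$, and $z=0$. Finally, $\pi^uA_u=\nu$, and positive models are dense. □

For adjacent $i,j$, define the *delay* $w_u(i,j)$ to be $0$ if $i$ precedes $j$ in $u$, and $1$ otherwise. In sweep $t$, the update of $x_j$ uses the value given to $x_i$ in sweep $t-w_u(i,j)$. Note that $w_u(i,j)+w_u(j,i)=1$. The delay $w_u(Q)$ of a walk $Q$ is the sum of the delays of its steps. Directing $i\to j$ when $w_u(i,j)=0$ gives an acyclic orientation $O_u$ of $H$, and every acyclic orientation arises in this way.

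Write $u\sim v$ if there are integers $r_1,\dots,r_d$ such that

$$w_v(i,j)=w_u(i,j)+r_i-r_j\quad\text{for all adjacent }i,j.\tag{2}$$

Write $u\sim_a v$ if $r$ can be chosen to vanish on $a$. Both are equivalence relations. Since $H$ is connected, $r$ is unique up to an additive constant, so $\sim_{\{i\}}$ is the same as $\sim$. To check either relation, one solves (2) along a spanning tree and inspects the remaining edges.

The relation $\sim$ is the source-to-sink equivalence of Pretzel (1986). Equation (2) is also the retiming rule for circuits of Leiserson and Saxe (1991), and the next lemma is a stochastic form of retiming. For a positive model, let $X^u(t)$, $t\in\mathbb Z$, be the stationary chain with transition matrix $P_u$.

**Lemma 2** *For a positive $H$-model, (2) implies that the arrays $(X^u_j(t+r_j))_{j,t}$ and $(X^v_j(t))_{j,t}$ have the same law.*

*Proof* We use coupling from the past (Propp and Wilson 1996). Let $\Phi_j(x_{\partial j},\cdot)$ be the quantile function of $f_j(\cdot\mid x_{\partial j})$. By positivity there is $\delta>0$ such that $\Phi_j(x_{\partial j},s)=0$ for all $s\le\delta$, $j$ and $x_{\partial j}$. With independent uniform variables $U_j(t)$, consider the equations

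$$X_j(t)=\Phi_j\big((X_i(t-w_u(i,j)))_{i\in\partial j},\,U_j(t)\big),\qquad j\in V,\ t\in\mathbb Z.\tag{3}$$

They produce $X(t)$ from $X(t-1)$ by one sweep. Almost surely there are arbitrarily negative $t$ with $U_j(t)\le\delta$ for all $j$, and at these times $X(t)=0$ regardless of the past. Hence (3) has exactly one solution almost surely, and $X(t)$ is a fixed function of $U(t),U(t-1),\dots$. This solution has the law of $X^u$.

By (2), the array $X_j(t+r_j)$ solves the equations for $v$ with the variables $U_j(t+r_j)$. These are again independent and uniform, so the array has the law of $X^v$. □

Call $u$ *$a$-reduced* if all sinks of $O_u$ lie in $a$. Equivalently, every vertex has a directed path to $a$ in $O_u$, with paths of length zero allowed. For $|a|=1$ the following normal form is known (see Macauley and Mortveit 2009).

**Lemma 3** *Every $\sim_a$-class contains an $a$-reduced order, and all $a$-reduced orders in the class have the same orientation.*

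*Proof* Given $u$, let $m_j$ be the least $u$-delay of a walk from $j$ to $a$, so that $m=0$ on $a$. Put $w'(i,j)=w_u(i,j)-m_i+m_j$. These are nonnegative integers with $w'(i,j)+w'(j,i)=1$, so the pairs with $w'=0$ orient $H$. The total delay of a cycle is unchanged and hence positive, so this orientation is acyclic. For $j\notin a$, the first step of an optimal walk from $j$ has $w'=0$, so $j$ is not a sink. Thus $w'=w_v$ for an $a$-reduced $v\sim_a u$.

Now let $u,v$ be $a$-reduced and satisfy (2) with $r=0$ on $a$. Summing (2) along a directed path of $O_u$ from $j$ to $a$ gives $r_j\ge0$. Exchanging $u$ and $v$ gives $r_j\le0$. Hence $w_u=w_v$. □

The number $\kappa(a)$ of $\sim_a$-classes is therefore the number of acyclic orientations of $H$ with all sinks in $a$. Form $H_a$ by joining a new vertex to every vertex of $a$. Then $\kappa(a)$ counts the acyclic orientations of $H_a$ whose only sink is the new vertex. By Greene and Zaslavsky (1983), this is the value at $(1,0)$ of the Tutte polynomial of $H_a$.

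We next construct a model that singles out one class. Let $u$ be $a$-reduced and $0<p<1$. In the *test model* for $u$, if $x_i=1$ for every arc $i\to j$ of $O_u$, then $x_j$ is set to $1$ with probability $p$. In all remaining cases $x_j$ is set to $0$. Write $x_a=1$ for the event that $x_i=1$ for all $i\in a$.

**Lemma 4** *The test model is regular. It has $\pi^v(x_a=1)=p^d$ if $v\sim_a u$, and $\pi^v(x_a=1)\le p^{d+1}$ otherwise.*

*Proof* With independent Bernoulli($p$) variables $\xi_j(t)$, the sampler with order $v$ is

$$X_j(t)=\xi_j(t)\prod_{i\to j\text{ in }O_u}1\{X_i(t-w_v(i,j))=1\}.$$

Directed paths of $O_u$ have at most $d-1$ arcs. After $d$ sweeps the state is therefore a function of the $\xi$'s alone, which proves regularity.

In the stationary chain, $X_a(0)=1$ holds exactly when $\xi_i(-w_v(Q))=1$ for every vertex $i$ and every directed path $Q$ of $O_u$ from $i$ to $a$. Each vertex has such a path. The probability is thus $p^m$ for an integer $m\ge d$, and $m=d$ exactly when, for each $i$, all these paths have a common $v$-delay $r_i$.

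In that case the paths of length zero give $r=0$ on $a$. Also $r_i=w_v(i,j)+r_j$ for every arc $i\to j$. This is (2) for the arcs of $O_u$, and (2) for the reversed pairs follows. Conversely, (2) with $r=0$ on $a$ gives every such path from $i$ the delay $r_i$. □

**Theorem 1** *Let $H$ be connected and all $n_i\ge2$.*

1. *If $u\sim_a v$, then $\pi^u_a=\pi^v_a$ for every positive $H$-model.*
2. *If $u\not\sim_a v$, then the positive $H$-models with $\pi^u_a=\pi^v_a$ lie in the zero set of a nonzero polynomial in the free parameters.*

*Hence the $d!$ orders give at most $\kappa(a)$ distinct $x_a$-marginals. For almost every positive $H$-model they give exactly $\kappa(a)$, simultaneously for all $a$.*

*Proof* Part 1 is Lemma 2 restricted to $t=0$ and $j\in a$. For part 2, take the test model of an $a$-reduced order in the class of $u$. By Lemmas 1 and 4, the polynomial

$$\det A_u\,\det A_v\,\big[\pi^u(x_a=1)-\pi^v(x_a=1)\big]$$

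does not vanish at that model. The last assertion follows because there are finitely many triples $(u,v,a)$. □

**Corollary 1** *Let $H$ be complete and $u=(i_1,\dots,i_d)$. Then $\pi^u_a=\pi^v_a$ for all positive models if and only if $v=\sigma^k(u)$ for some $k$ and $a$ is contained in $\{i_1,\dots,i_k\}$ or in its complement. Moreover, $\kappa(a)=|a|\,(d-1)!$.*

*Proof* Equation (2) forces $|r_i-r_j|\le1$ for all $i,j$. Up to a constant, $r$ is then the indicator of a set $b$. For such $r$, (2) says that $b$ comes first in $u$ and last in $v$, and that the orders agree inside $b$ and inside its complement. Also, $r$ is constant on $a$ exactly when $a$ lies in one of these two sets. Finally, an order is $a$-reduced exactly when its last entry lies in $a$. □

*Example 1* A tree has one orientation with a prescribed unique sink, so $\kappa(\{i\})=1$. The univariate marginals of a positive model on a tree therefore do not depend on the scan order, however incompatible the conditionals are. For vertices $i,j$ at distance $k$ in a tree, $\kappa(\{i,j\})=k+1$: all edges off the connecting path must point toward it, and the path has $k+1$ orientations without an interior sink. For a cycle of length $d$, $\kappa(\{i\})=d-1$, one class for each position of the source.

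Theorem 1 compares two orders at a time. It leaves open the possibility of identities that combine several orders. Let $\mathcal L$ be the affine space of all families $\mu=(\mu^u)$ of real functions on $\Omega$, each with sum $1$, such that $\mu^u_a=\mu^v_a$ whenever $u\sim_a v$. Theorem 1 places the family $\pi(f)=(\pi^u)$ of every positive $H$-model in $\mathcal L$. Since $u\sim_a v$ implies $u\sim v$, we have $\mathcal L=\prod_C\mathcal L_C$, where $C$ runs over the $\sim$-classes and $\mathcal L_C$ involves only the orders in $C$.

For the complete graph, $\mathcal L$ is defined by (1). The next observation is implicit in the parameter count of Kuo and Wang (2019).

**Lemma 5** *Let $H$ be complete. Every strictly positive point of $\mathcal L_C$ equals $(\pi^u)_{u\in C}$ for some positive model.*

*Proof* Let $f_j$ be the full conditional of $x_j$ under $\mu^v$, where $v$ is the member of $C$ ending with $j$. If $u\in C$ begins with $j$, then $\sigma(u)=v$ and $\mu^u_{-j}=\mu^v_{-j}$. Thus $\mu^uT_j=\mu^{\sigma(u)}$. Repeating this $d$ times gives $\mu^uP_u=\mu^u$. □

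**Theorem 2** *For every connected $H$,*

$$\dim\mathcal L=\sum_{\emptyset\ne a\subseteq V}\kappa(a)\prod_{i\in a}(n_i-1).$$

*If $H$ is complete, or if all $n_i\ge3$, then $\mathcal L$ is the affine hull of the families $\pi(f)$ of positive $H$-models. That is, every linear identity valid for all these models follows from the shared marginals and normalization.*

*Proof* Let $W_i$ be the space of functions on $\Omega_i$ with sum zero. Let $W_a$ be the span of the products $\prod_{i\in a}\varphi_i(x_i)$ with $\varphi_i\in W_i$. The space of functions on $\Omega$ is the direct sum of the constants and the $W_a$. Regard $\mu^u$ as the functional $\langle\mu^u,\varphi\rangle=\sum_x\mu^u(x)\varphi(x)$. Then $\mu^u_a=\mu^v_a$ means that the two functionals agree on $W_b$ for all nonempty $b\subseteq a$.

Since $u\sim_a v$ implies $u\sim_b v$ for such $b$, a point of $\mathcal L$ is a free choice of one functional on $W_a$ for every $a$ and every $\sim_a$-class $K$. This gives the dimension. It also shows that an affine function on $\mathcal L$ has the form

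$$R(\mu)=c+\sum_a\sum_K\langle\mu^{u_K},\varphi_{a,K}\rangle,\qquad\varphi_{a,K}\in W_a,$$

where $u_K$ is a representative of $K$. Suppose $R(\pi(f))=0$ for all positive $H$-models. We must show that $R=0$ on $\mathcal L$.

*Case 1: all $n_i\ge3$.* Relabeling the categories of $x_i$ maps positive $H$-models to positive $H$-models and relabels every $\pi^u$ accordingly. The identity therefore remains valid when one permutation matrix acts on the $x_i$-argument of all the $\varphi_{a,K}$ and of the constant function $c$. By linearity, the same is true for any matrix in the span of the permutation matrices. By Birkhoff's theorem on doubly stochastic matrices, this span contains the averaging matrix and every matrix with zero row and column sums.

Fix $a$ and functions $\ell_i\in W_i$ for $i\in a$. Put $\chi_i=1\{x_i=1\}-1\{x_i=2\}$. Apply averaging in each coordinate $i\notin a$, and the map $\varphi\mapsto\chi_i\sum_y\ell_i(y)\varphi(y)$ in each coordinate $i\in a$. Together these maps annihilate the constants and all $W_b$ with $b\ne a$. What remains is the identity

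$$\sum_Kc_K\Big\langle\pi^{u_K},\prod_{i\in a}\chi_i\Big\rangle=0,\qquad c_K=\sum_{x_a}\varphi_{a,K}(x_a)\prod_{i\in a}\ell_i(x_i).$$

By Lemma 1 it holds for test models. In those only the values $0$ and $1$ occur, so it reads $\sum_Kc_K\pi^{u_K}(x_a=1)=0$. Take the test model of a class $K_0$, divide by $p^d$, and let $p\to0$. Lemma 4 gives $c_{K_0}=0$. As the $\ell_i$ are arbitrary, all $\varphi_{a,K}$ vanish, and then $c=0$.

*Case 2: $H$ is complete.* Write $R=\sum_CR_C$ with $R_C$ affine on $\mathcal L_C$, and let $R_C(f)$ denote its value at $\pi(f)$. We show that each $R_C(f)$ is constant in $f$, using a rank-one perturbation in the manner of Schweitzer (1968).

Fix $j$, a value $y$ of $x_{-j}$, and distinct $\alpha,\beta\in\Omega_j$. Obtain $f_s$ from a positive $f$ by adding a small $s$ to $f_j(\alpha\mid y)$ and subtracting it from $f_j(\beta\mid y)$. This changes $T_j$ to $T_j+se\Delta$. Here $e$ is the indicator column of $\{x_{-j}=y\}$, and the row $\Delta$ is the point mass at $(\alpha,y)$ minus the point mass at $(\beta,y)$.

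Let $u=(j,i_2,\dots,i_d)$ be the member of $C$ that begins with $j$. At the model $f$, put

$$h=\Delta T_{i_2}\cdots T_{i_d},\qquad g=hA_u^{-1},\qquad\gamma_C=ge,\qquad\lambda=\frac{s\,\pi^ue}{1-s\gamma_C}.$$

Since $h\mathbf 1=0$, we have $g\mathbf 1=0$ and $g(I-P_u)=h$. The vector $z=\pi^u+\lambda g$ satisfies $s\,ze=\lambda$, and hence $z(P_u+seh)=z$. Thus $\pi^u(f_s)=z$.

The stationary pdf of the next rotation is $z(T_j+se\Delta)=\pi^uT_j+\lambda(gT_j+\Delta)$. Those of the later rotations follow on multiplying by $T_{i_2},T_{i_3},\dots$ in turn (Kuo and Wang 2019, Theorem 4), and these matrices do not involve $s$. Consequently

$$R_C(f_s)=R_C(f)+\frac{b_C\,s}{1-s\gamma_C},\tag{4}$$

where $b_C$ is the derivative of $R_C(f_s)$ at $s=0$.

We claim that $\gamma_C$ and $\gamma_{C'}$ are different rational functions of $f$ when $C\ne C'$. Let $u'$ be the member of $C'$ that begins with $j$. There are $i,k\ne j$ such that $i$ precedes $k$ in $u$ and follows it in $u'$. Consider a deterministic model with these rules:

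- $x_j$ is set to $\alpha$, and $x_l$ is set to $y_l$ for $l\notin\{i,j,k\}$;
- $x_i$ is set to $y_i$ if and only if $x_j=\alpha$;
- $x_k$ is set to $y_k$ if and only if $x_i=y_i$.

Under every order it is absorbed at $(\alpha,y)$ within three sweeps. It is therefore regular, and $g=\sum_{n\ge0}hP_u^n$ is a finite sum. Thus $\gamma_C$ counts the sweeps that end with $x_{-j}\ne y$, when the chain starts from $(\beta,y)$ just after an update of $x_j$. Under $u$, only the first sweep ends in this way. Under $u'$, the first sweep ends with $x_i\ne y_i$, the second ends with $x_k\ne y_k$, and the third ends at $(\alpha,y)$. So $\gamma_C=1$ and $\gamma_{C'}=2$, which proves the claim.

On a dense set of positive models, the numbers $\gamma_C$ are therefore distinct. Summing (4) over $C$ and expanding in $s$ gives $\sum_Cb_C\gamma_C^n=0$ for all $n\ge0$. By the Vandermonde determinant, all $b_C$ vanish on this dense set, and by continuity they vanish at every positive model. The directions given by $(j,y,\alpha,\beta)$ span all directions in the convex set of positive models. Hence $R_C(f)$ is constant.

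By Lemma 5, $R_C$ is constant on a nonempty open subset of $\mathcal L_C$, and so on all of $\mathcal L_C$. Therefore $R$ is constant on $\mathcal L$, and the constant is zero. □

## 4 The attainable pseudo-Gibbs distributions

For the complete graph, Theorem 2 and Corollary 1 give

$$\dim\mathcal L=(d-1)!\sum_j(n_j-1)\prod_{i\ne j}n_i,$$

which is $(d-1)!$ times the number of parameters of the model. For $d\ge3$ the families $\pi(f)$ thus occupy a lower-dimensional part of $\mathcal L$. We now show that this restriction disappears when categories are grouped.

A *refinement* of $\Omega$ replaces each $x_i$ by a variable $(x_i,z_i)$ with values in $\Omega_i\times Z_i$, where $Z_i$ is finite. There are still $d$ variables, and the graph is unchanged. Call a family $(\mu^u)$ of pdfs on $\Omega$ *attainable* if there is a single positive $H$-model on some refinement such that, for every $u$, summing $z$ out of $\pi^u$ gives $\mu^u$.

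Fix a spanning tree of $H$ with root $1$. Let $\rho^u_j\in\{0,\dots,d-1\}$ be the $u$-delay of the tree path from $1$ to $j$. For adjacent $i,j$ put

$$\omega_u(i,j)=w_u(i,j)+\rho^u_i-\rho^u_j\in\{1-d,\dots,d\}.$$

**Lemma 6** *We have $u\sim v$ if and only if $\omega_u=\omega_v$. In that case (2) holds with $r=\rho^u-\rho^v$.*

*Proof* The equation $\omega_u=\omega_v$ is (2) with this $r$. Conversely, suppose (2) holds, normalized so that $r_1=0$. Summing it along the tree path to $j$ gives $\rho^v_j=\rho^u_j-r_j$. □

We may therefore write $\omega_C$ for a $\sim$-class $C$. Its entries lie among $2d$ consecutive integers, so their residues modulo $2d$ determine $C$.

Let $\mathcal Q$ be the set of strictly positive pdfs of $(Y^0,\dots,Y^{d-1})\in\Omega^d$ under which $(Y^0,\dots,Y^{d-2})$ and $(Y^1,\dots,Y^{d-1})$ have the same law. One may think of $Y^m$ as the state of a stationary process $m$ steps ago.

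**Theorem 3** *Let $H$ be connected. A family $(\mu^u)$ is attainable if and only if, for every $\sim$-class $C$, there is $q_C\in\mathcal Q$ under which*

$$\big(Y_1^{\rho^u_1},\dots,Y_d^{\rho^u_d}\big)\ \text{ has pdf }\mu^u\quad\text{for all }u\in C.\tag{5}$$

*In particular, no condition links different classes. One refinement, depending only on $H$ and $\Omega$, serves for all attainable families.*

*Proof* *Necessity.* Take a positive $H$-model $f$ on a refinement and an order $u\in C$. Let $X(t)$ be the $\Omega$-part of the stationary chain, and let $q_C(f)$ be the law of

$$Y^m_j=X_j(\rho^u_j-m),\qquad j\in V,\quad 0\le m\le d-1.\tag{6}$$

By Lemmas 2 and 6, this law does not depend on the choice of $u\in C$. It belongs to $\mathcal Q$, because the chain is stationary and has positive transition probabilities. Taking $m=\rho^u_j$ gives (5).

For sufficiency, we show that every tuple $q=(q_C)$ of members of $\mathcal Q$ equals $(q_C(f))$ for some positive $f$. We first build a model with zeros that recognizes the class of the order in which it is run. The use of a counter to organize local updates is borrowed from self-stabilizing algorithms (Dijkstra 1974). For the use of larger alphabets in deterministic networks, see Bridoux et al. (2020).

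*Step 1: the model $f^q$.* For $j\ne1$ let $j^*$ be the parent of $j$ in the tree, and let $1^*$ be a fixed child of the root. The coordinate $z_j$ has three parts:

- a clock $c_j$, which is a residue modulo $2d$;
- a report $D_j$, which holds one residue for each ordered adjacent pair $(i,l)$ with $l$ in the subtree rooted at $j$;
- a buffer $B_j=(B_j^0,\dots,B_j^{d-1})\in\Omega^d$.

An update of variable $j$ consists of the following operations, in this order.

1. Set $c_j=c_{j^*}$ if $j\ne1$, and $c_1=c_{1^*}+1$ if $j=1$.
2. For $i\in\partial j$, set entry $(i,j)$ of $D_j$ to $c_j-c_i$. Copy the other entries from the reports of the children of $j$.
3. If $j\ne1$, set $B_j=B_{j^*}$. If $j=1$, select the class $C$ with $\omega_C\equiv D_1\pmod{2d}$, or a fixed default class if there is none. Then set $B_1^m=B_{1^*}^{m-1}$ for $m\ge1$, and draw $B_1^0$ from $q_C(\cdot\mid B_1^1,\dots,B_1^{d-1})$.
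4. Set $x_j$ equal to the $j$th coordinate of $B_j^0$.

The update uses only the current values of the neighbors of $j$. So $f^q$ is an $H$-model, and it depends continuously on $q$.

*Step 2: its stationary behavior.* Let $u\in C$ and write $\rho=\rho^u$. Take any stationary pdf of $P_u$ under $f^q$, and the corresponding two-sided stationary chain. The copying rules give, almost surely,

$$c_j(t)=c_1(t-\rho_j),\qquad B_j(t)=B_1(t-\rho_j).$$

Since $w_u(1,1^*)+w_u(1^*,1)=1$, the values that the root reads from $1^*$ in sweep $t$ are $c_1(t-1)$ and $B_1(t-1)$. Hence $c_1(t)=c_1(0)+t$. The entry $(i,j)$ computed in sweep $t$ is then

$$c_j(t)-c_i(t-w_u(i,j))\equiv w_u(i,j)+\rho_i-\rho_j=\omega_C(i,j).$$

By induction from the leaves, all reports agree with $\omega_C$ at all times, so the root always selects $C$.

It follows that $B_1(t)$ is a stationary Markov chain which shifts its entries and draws the new one from $q_C$. All its $d$-step transition probabilities are positive, and $q_C$ is stationary for it by the definition of $\mathcal Q$. Therefore $B_1(0)$ has pdf $q_C$. Moreover, $X_j(\rho_j-m)$ is the $j$th coordinate of $B_1^0(-m)=B_1^m(0)$. So the array (6) has pdf $q_C$, whichever stationary pdf was taken.

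*Step 3: positivity and exactness.* For $0<\varepsilon<1$, obtain the positive model $f^{q,\varepsilon}$ by mixing each conditional of $f^q$ with the uniform pdf, the latter with weight $\varepsilon$. Put $F_\varepsilon(q)=(q_C(f^{q,\varepsilon}))_C$. By Lemma 1, $F_\varepsilon$ is a continuous map of $\prod_C\mathcal Q$ into itself.

Let $q^*$ be the target tuple. The set $\prod_C\mathcal Q$ is open in its affine hull, so it contains a closed ball $N$ of that hull with center $q^*$ and positive radius. We claim that $F_\varepsilon(q)\to q$ uniformly on $N$ as $\varepsilon\to0$.

If not, there are $\varepsilon_n\to0$ and $q^{(n)}\to q$ in $N$ with $F_{\varepsilon_n}(q^{(n)})$ bounded away from $q$. Pass to a subsequence along which the stationary pdfs of all orders converge. Their limits are stationary for $f^q$. The law of (6) is a polynomial in the stationary pdf and the entries of the model. Step 2 then gives $F_{\varepsilon_n}(q^{(n)})\to q$, a contradiction.

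For small $\varepsilon$, the continuous map $q\mapsto q^*+q-F_\varepsilon(q)$ therefore sends $N$ into $N$. By Brouwer's theorem it has a fixed point $q$, and $F_\varepsilon(q)=q^*$. The model $f^{q,\varepsilon}$ is the one required. □

**Corollary 2**

1. *If $H$ is complete, a family of pdfs is attainable if and only if it is strictly positive and satisfies (1).*
2. *For any connected $H$, prescribe a strictly positive pdf on $\Omega_i$ for each variable $i$ and each $\sim$-class. Some attainable family has exactly these univariate marginals.*

*Proof* 1. Positivity and (1) are preserved when $z$ is summed out. Conversely, Lemma 5 gives for each class $C$ a positive model $f^C$ on $\Omega$ with $\pi^u=\mu^u$ for $u\in C$. Then $q_C=q_C(f^C)$ satisfies (5).

2. Let $q_C$ make all $Y^m_i$ independent, with the prescribed pdfs. □

Thus, given $(d-1)!$ unrelated positive models on $\Omega$, a single refined model can reproduce the pseudo-Gibbs distributions of a different one on each circular class. The following example shows that completeness of $H$ cannot be dropped from part 1, even if (1) is replaced by all the equalities of Theorem 1.

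*Example 2* Let $H$ be connected with two nonadjacent vertices $i,k$, and let all variables take the values $\pm1$. With the other indices in a fixed order, put

$$u=(i,k,\dots),\qquad v=(k,\dots,i),\qquad v'=(i,\dots,k).$$

Then (2) holds for $v$ with $r$ the indicator of $i$, and for $v'$ with $r$ the indicator of $k$. In particular, the three orders lie in different $\sim_{\{i,k\}}$-classes.

For an attainable family, let $\tau(u)$ be the mean of $x_ix_k$ under $\mu^u$, and let $X$ be the $\Omega$-part of the stationary chain for $u$. Pointwise,

$$X_i(0)[X_k(0)-X_k(1)]+X_i(1)[X_k(0)+X_k(1)]\le2.$$

Taking means and using Lemma 2 gives $2\tau(u)+\tau(v)-\tau(v')\le2$. This is the Bell inequality of Clauser et al. (1969).

Now consider the family $2^{-d}(1+\tau x_ix_k)$, where $\tau=0.9$ on the $\sim_{\{i,k\}}$-classes of $u$ and $v$, $\tau=-0.9$ on that of $v'$, and $\tau=0$ elsewhere. It is strictly positive and lies in $\mathcal L$. It violates the inequality, so it is not attainable.

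## 5 Conclusions

For positive conditionals on finite supports and a connected graph, two scan orders share a marginal in every model exactly when one sampler is a retiming of the other that leaves the variables of that marginal in place. The criterion involves only the graph and the two orders, so it can be checked before any conditional is fitted. On a tree it guarantees univariate consistency for all orders. When every variable may predict every other, the circular equalities of Kuo and Wang (2019) and positivity are the only guarantees that survive the grouping of categories.

The results have three limitations. Theorem 2 leaves open whether further linear identities exist when the graph is not complete and some variable is binary, although Theorems 1 and 3 cover that case. The refinement in Theorem 3 is very large, so the theorem describes what is possible and does not measure order effects in typical fitted models. Finally, if the predictor sets are restricted asymmetrically, part 1 of Theorem 1 applies to any connected undirected graph that contains them, but such a smaller class of models may share additional marginals.
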